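\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mc}{\mathsf{c}}

\title{IR-PRM+ Without a Minty Condition:\\ Constant Regret for CFR in Every Multiplayer Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual regret minimization (CFR) with regret matching is the standard way to solve large extensive-form games, including games with more than two players. Its constant-regret theory is much narrower. The known bounds for the parameter-free learner IR-PRM+ rest on a weighted Minty condition, which CFR satisfies in two-player zero-sum games that have a full-reach equilibrium.

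We determine what happens without that condition. Suppose each $k$-action learner multiplies its previous-utility prediction by $1-k^{-1/4}/4$. Then IR-PRM+ has regret bounded independently of $T$ in every smooth game on a product of simplices. The corresponding CFR algorithm has constant individual regret in every finite perfect-recall game, with any number of players and arbitrary payoffs, and reaches coarse correlated equilibrium at rate $O(T^{-1})$. It uses one game evaluation per round and no step size, and is scale invariant when started from zero. A player keeps the guarantee even if the others run plain regret matching+, and for two players it also holds with alternating updates. The factor cannot be dropped. With the unscaled prediction, regret is $\widetilde O(T^{1/8})$ in every smooth game, and it is $\Omega(T^{1/8})$ in one fixed finite game.
\end{abstract}

\section{Introduction}
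CFR~\cite{zinkevich} solves an extensive-form game by placing a regret minimizer at each information set. In practice that minimizer is a form of regret matching~\cite{hart}, such as RM+~\cite{tammelin} or predictive RM+~\cite{prm}, largely because these rules need no step size at any of the many information sets. The same approach is used when there are more than two players~\cite{pluribus}. There, each player's own regret measures what it could have gained by deviating, and the largest regret determines the rate of convergence to coarse correlated equilibrium (CCE).

Zhang, Anagnostides, and Sandholm~\cite{zhang} introduced IR-PRM+, a predictive variant whose regret vector never decreases in norm, and proved constant regret for its extra-gradient form. Sullins and Kash~\cite{sk} obtained the same guarantee when the prediction is simply the previous utility vector, under both simultaneous and alternating updates. Both analyses add up the learners' regret inequalities and use a weighted Minty condition to show that the sum is nonnegative. For CFR, that condition is supplied by a two-player zero-sum game with an equilibrium in which each player reaches all of its information sets. Sullins and Kash ask how far their guarantees extend beyond this setting.

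In a general game, some learners can have very negative regret, and a bound on the sum says nothing about the others. Play can also cycle forever, so the squared movements $\norm{x_t-x_{t-1}}^2$ need not be summable. Constant regret in general normal-form games was nevertheless obtained recently~\cite{echo,hood,morm}. Those algorithms use smooth responses, with parameters set from the payoff range and the number of players. Regret matching has no such parameters, and its trajectory has a corner each time an action is clipped to zero.

Our main observation is that regret matching can be analyzed one learner at a time if second differences are used in place of first differences. Let $\nabla^2z_t=z_t-2z_{t-1}+z_{t-2}$, and let a $k$-action learner predict
\begin{equation}
m_t=\lambda_k u_{t-1},\qquad \lambda_k:=1-\frac{1}{4k^{1/4}}.
\label{eq:lambda}
\end{equation}
We prove two bounds that hold on \emph{every} bounded utility sequence. Schematically,
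\begin{equation}
\Reg(T)\lesssim 1+\Bigl(\sum_{t\le T}\norm{\nabla^2u_t}^2\Bigr)^{1/2},
\qquad
\sum_{t\le T}\norm{\nabla^2x_t}^2\lesssim\log\Bigl(e+\sum_{t\le T}\norm{\nabla^2u_t}^2\Bigr).
\label{eq:schematic}
\end{equation}
The first says that a learner with a one-step prediction pays only for the second differences of its utilities. The second says that its play is far smoother than its input. This is where the factor $\lambda_k$ enters: a slightly short prediction makes the regret vector grow whenever the learner moves, which slows the learner and flattens its corners. In a game, the utilities are as smooth as the play. The total second variation is therefore bounded by its own logarithm, and so by a constant.

Our results follow from this loop. With prediction~\eqref{eq:lambda}, every learner has bounded regret in every smooth game (Theorem~\ref{thm:main}). The CFR variant IR-PCFR+ therefore has bounded individual regret in every finite perfect-recall game (Theorem~\ref{thm:cfr}). For payoffs in $[-1,1]$ and unit-norm initialization, the bound is polynomial in the numbers of information sets and actions. The second bound in~\eqref{eq:schematic} also holds for plain RM+, so a single player can obtain constant regret while all its opponents continue to use RM+. We extend the result to alternating updates in two-player general-sum games (Theorem~\ref{thm:alt}).

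Finally, we answer the question of Sullins and Kash for their own simultaneous dynamics, in which $m_t=u_{t-1}$. In every smooth game the regret is $\mathcal O_T(T^{1/8}\log^{3/8}T)$, and in one fixed finite game it is $\Omega(T^{1/8})$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus constant regret does not survive the removal of the Minty condition unless the prediction is changed.

\section{Related Work}
Syrgkanis et al.~\cite{syrgkanis} obtained $O(T^{1/4})$ individual regret in general-sum games from regret bounded by variation in utilities (RVU). Daskalakis, Fishelson, and Golowich~\cite{dfg} reduced this to a polylogarithm for optimistic Hedge by comparing finite differences of successive orders. We borrow the idea of such a comparison. Their argument uses many derivatives of a smooth response, whereas ours stops at order two and has to accommodate clipping. Slowing down a learner whose regret is negative is the principle behind lifted and cautious optimism~\cite{lrl,cautious}, and the scaled prediction has a similar effect. Horizon-independent regret in normal-form games is due to Liu, Farina, and Ozdaglar~\cite{echo}, Abbadi, Laraki, and Mertikopoulos~\cite{hood}, and Soleymani and Piliouras~\cite{morm}; see also~\cite{ha,haluo}. The best of these bounds depend much more mildly on the size of the game than ours do. For scale-invariant dynamics, Tsuchiya, Luo, and Ito~\cite{tsuchiya} proved $O(\log T)$ swap regret in general-sum normal-form games.

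Within CFR, stable-predictive local learners with tuned step sizes give $O(T^{1/4})$ regret~\cite{stable}, and this approach extends to multiplayer games~\cite{efce}. Farina et al.~\cite{instability} proved $O(T^{1/4})$ individual regret for stabilized predictive RM+, and faster rates for clairvoyant variants that solve a fixed-point problem in each round. The rate $O(T^{-1})$ is known for CFR in perturbed zero-sum games~\cite{regcfr} and under the full-reach condition~\cite{zhang,sk}. Scaling the prediction is not itself new: Nguyen et al.~\cite{nguyen} study scaled predictions for predictive RM+ in alternating zero-sum play and discuss earlier uses. Li and Huang~\cite{lihuang} study last-iterate rates of IR-PRM+ in zero-sum matrix games. We know of no earlier constant-regret bound for a parameter-free CFR algorithm in general-sum games.

\section{Preliminaries and IR-PRM+}
A $k$-action learner plays $x_t$ in the simplex $\Delta_k$ and then observes $u_t\in\R^k$. Its instantaneous and external regrets are
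\[
w_t=u_t-\ip{u_t}{x_t}\1,\qquad \Reg(T)=\max_a\sum_{t=1}^Tw_{t,a}.
\]
Norms without a subscript are Euclidean.

IR-PRM+~\cite{zhang} stores a vector $p_t\in\R_+^k$, written $\tilde r_t$ in earlier work, with norm $\rho_t=\norm{p_t}$. We use predictions $m_1=0$ and $m_t=\lambda u_{t-1}$, for a fixed \emph{prediction weight} $\lambda\in[0,1]$. When $p_t\ne0$, the learner finds the unique scalar $\gamma_t$ for which
\[
r_t=p_t+m_t-\gamma_t\1,\qquad q_t=\pos{r_t}\qquad\text{satisfy}\qquad\norm{q_t}=\rho_t,
\]
and plays $x_t=q_t/S_t$, where $S_t=\norm{q_t}_1\in[\rho_t,\sqrt k\rho_t]$. When $p_t=0$, it sets $m_t,\gamma_t,r_t,q_t,S_t$ to zero and plays uniformly. In both cases it updates by
\[
g_t=u_t-m_t-\ip{u_t-m_t}{x_t}\1,\qquad p_{t+1}=\pos{r_t+g_t}.
\]
The weight $\lambda=0$ gives RM+, and $\lambda=1$ gives the algorithm analyzed in~\cite{sk}. The usual initializations are $p_1=k^{-1/2}\1$ (unit norm) and $p_1=0$. With the latter, play is unchanged when the utilities are multiplied by a positive constant. We write $\beta$ for the first positive value of $\rho_t$. A learner whose norm stays zero never moves and has nonpositive regret, so our bounds are trivial for it.

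A \emph{smooth game} with bound $M$ consists of $N$ learners, the profile space $\mathcal X=\prod_i\Delta_{k_i}$, and twice continuously differentiable maps $F_i:\mathcal X\to\R^{k_i}$. Each coordinate $f$ of each $F_i$ must satisfy
\begin{equation}
|f(x)|\le M,\qquad |f'(x)[z]|\le M\norm z_1,\qquad |f''(x)[z,z]|\le M\norm z_1^2
\label{eq:smooth}
\end{equation}
for all $x\in\mathcal X$ and all directions $z$ parallel to $\mathcal X$. Under simultaneous updates, $u_{i,t}=F_i(x_t)$. If $f$ is affine in each $x_j$, the first inequality implies the other two, because each block $z_j$ is $\norm{z_j}_1/2$ times a difference of two distributions. In particular, finite games with payoffs in $[-M,M]$ are smooth games.

\paragraph{Notation.}
Let $\osc(z)=\max_az_a-\min_az_a$, and let $\nabla z_t=z_t-z_{t-1}$ be the backward difference. For an interval $\cT$ of rounds, $\norm z_\cT=(\sum_{t\in\cT}\norm{z_t}^2)^{1/2}$. Except in Appendices~\ref{app:upper} and~\ref{app:lower}, $C$ denotes a constant bounded by a polynomial in $k$ (in a game, in $k=\max_ik_i$), which may change from line to line. Constants in $\mathcal O_T(\cdot)$ may depend on everything except $T$.

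\section{Rewriting the IR-PRM+ Update}
We first express the update as a walk reflected at zero. Set
\[
\sigma_t=\ip{m_t}{x_t}-\gamma_t,\qquad v_t=w_t+\sigma_t\1.
\]
Then $r_t+g_t=p_t+v_t$, and hence
\begin{equation}
p_{t+1}=\pos{p_t+v_t},\qquad
\sum_{t=1}^Tw_t\le p_{T+1}-p_1-\sum_{t=1}^T\sigma_t\1,
\label{eq:walk}
\end{equation}
with equality in any coordinate that is never clipped. The step $d_t$ of the walk splits into a prediction displacement $e_t$ and a post-update displacement $b_t$:
\[
d_t=p_{t+1}-p_t,\qquad e_t=q_t-p_t,\qquad b_t=p_{t+1}-q_t=d_t-e_t.
\]
For $t\le0$ we put $p_t=q_t=p_1$ and $x_t=x_1$, and set all utilities, steps, and shifts to zero.

Parts (a) and (b) below restate the estimates behind the RVU bound of~\cite{zhang} and the post-update displacement bound of~\cite{sk}. Parts (c) and (d) say that the prediction displacement is a contracted copy of the preceding step.

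\begin{lemma}[One-step identities]
\label{lem:step}
For every $t\ge1$:
\begin{enumerate}
\item[(a)] $\sigma_t=\ip{e_t}{x_t}\ge0$ and $2S_t\sigma_t=\norm{e_t}^2$.
\item[(b)] $\rho_{t+1}^2-\rho_t^2=\sum_a\phi_{t,a}$, where $\phi_{t,a}:=p_{t+1,a}^2-q_{t,a}^2-2q_{t,a}g_{t,a}$ satisfies $b_{t,a}^2\le\phi_{t,a}\le g_{t,a}^2$.
\item[(c)] There is $\theta_t\ge0$ such that $q_t=\pos{p_t+\lambda d_{t-1}-\theta_t\1}$ and, if $p_t\neq0$, $r_t=p_t+\lambda v_{t-1}-\theta_t\1$. The support of $q_t$ lies in that of $p_t$. Moreover, $\theta_t+\sigma_t=\lambda\mu_t$, where
\[
\mu_t:=\ip{d_{t-1}}{x_t}=\ip{u_{t-1}}{\nabla x_t}+\sigma_{t-1}.
\]
\item[(d)] $\norm{e_t}_\infty\le\osc(e_t)\le\min\{\lambda\osc(d_{t-1}),\osc(m_t)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (b). The identity follows from $\ip{q_t}{g_t}=0$. The upper bound holds because $\pos{\cdot}^2$ has the $2$-Lipschitz derivative $2\pos{\cdot}$. For the lower bound, $\phi_{t,a}-b_{t,a}^2=2q_{t,a}(p_{t+1,a}-q_{t,a}-g_{t,a})\ge0$, since $q_{t,a}>0$ implies $q_{t,a}=r_{t,a}$. In particular, $\rho_t$ is nondecreasing. If $p_t=0$, the other claims now hold with $\theta_t=0$, so assume $p_t\ne0$.

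On the support of $x_t$ we have $e_t=m_t-\gamma_t\1$, so $\sigma_t=\ip{e_t}{x_t}$. Since $\norm{q_t}=\norm{p_t}$, also $2\ip{e_t}{q_t}=\norm{e_t}^2$. This proves (a).

The vector $m_t-\lambda v_{t-1}$ is a multiple of $\1$, so the formula for $r_t$ defines a real number $\theta_t$. On the support of $p_t$ we have $v_{t-1}=d_{t-1}$, and off it both vectors are nonpositive. Thus
\[
\ip{p_t+\lambda v_{t-1}}{p_t}=\rho_t^2+\lambda\ip{p_t-p_{t-1}}{p_t}\ge\rho_t^2.
\]
Hence $\norm{\pos{p_t+\lambda v_{t-1}}}\ge\rho_t$, which forces $\theta_t\ge0$. The support inclusion and the formula for $q_t$ follow. They give $\sigma_t=\lambda\mu_t-\theta_t$ and $\mu_t=\ip{v_{t-1}}{x_t}$, which proves (c).

For (d), let $y$ be either $\lambda d_{t-1}-\theta_t\1$ or $m_t-\gamma_t\1$. Then $e_t=\max\{y,-p_t\}$ coordinatewise, and $\max_ay_a\ge\ip y{x_t}=\sigma_t\ge0$. So $\max_ae_{t,a}=\max_ay_a\ge0$ and $\min_ae_{t,a}\ge\min_ay_a$. Finally, $\min_ae_{t,a}\le0$ because $\norm{q_t}=\norm{p_t}$.
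\end{proof}

From now on, $U$ is an upper bound on $\rho_1$ and on every $\norm{u_t}_\infty$. Lemma~\ref{lem:step} gives
\begin{equation}
\norm{e_t}_\infty\le2U,\qquad\sigma_t\le2U,\qquad\norm{d_t}_\infty\le\norm{v_t}_\infty\le4U,\qquad\rho_{t+1}\le\rho_t+CU.
\label{eq:crude}
\end{equation}
Define the relative step and the relative norm growth by
\[
\delta_t=\frac{\norm{d_t}}{\rho_{t+1}}\le2,\qquad
\psi_t=\frac{(\rho_{t+1}^2-\rho_t^2)^{1/2}}{\rho_{t+1}}\le1,
\]
with $0/0=0$. Then $\norm{b_t}\le\psi_t\rho_{t+1}$, and $\psi_t^2\le2\log(\rho_{t+1}/\rho_t)$ when $\rho_t>0$. Since
\[
S_t\nabla x_t+(\nabla S_t)x_{t-1}=\nabla q_t=d_{t-1}+e_t-e_{t-1},
\]
part (d) gives $\rho_t\norm{\nabla x_t}_1\le2\norm{\nabla q_t}_1\le C(\norm{d_{t-1}}+\norm{d_{t-2}})$. Part (a) gives $\sigma_t\le CU\delta_{t-1}$, and part (c) then yields
\begin{equation}
U\norm{\nabla x_t}_1+\sigma_t+\theta_t\le CU(\delta_{t-1}+\delta_{t-2}).
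\label{eq:small}
\end{equation}
We use without comment that moving an index back by a bounded amount increases $\norm\delta_\cT$ by at most $C$, and $\norm d_\cT$ or $\norm{\nabla d}_\cT$ by at most $CU$.

\section{Single-Learner Regret and Smoothness Bounds}
In this section the utility sequence is arbitrary. We measure it by
\[
R_T:=U+\Bigl(\sum_{t=3}^T\norm{\nabla^2u_t}_\infty^2\Bigr)^{1/2}.
\]
The classical Landau--Kolmogorov inequality bounds the first derivative of a function by the function and its second derivative. We need a version in which the driving sequence $v$ is replaced by the steps $d$ that the reflected walk actually takes. It holds provided we count only the rounds in which the walk is not resting at zero.

\begin{lemma}[Interpolation for a reflected walk]
\label{lem:interp}
Let $p_{t+1}=\pos{p_t+v_t}$, $t\in\mathbb Z$, be a scalar walk with $v$ finitely supported, and let $d_t=p_{t+1}-p_t$. Call $t$ \emph{active} if $p_t+p_{t+1}>0$. For every integer $L\ge1$,
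\[
\sum_{t\ \mathrm{active}}(\nabla v_t)^2\le\frac{48}{L^2}\sum_td_t^2+16L^2\sum_t(\nabla^2v_t)^2.
\]
\end{lemma}

\begin{proof}
Note that $d_j=v_j$ whenever $v_j\ge0$ or $p_{j+1}>0$, and that an active $t$ with $v_t<0$ has $p_t>0$. Fix an active $t$, and put $D=|\nabla v_t|$ and $\kappa_t=\sum_{j=t-L+1}^{t+L}|\nabla^2v_j|$. Suppose $D>2\kappa_t$. Then, for $|j-t|\le L$, the differences $\nabla v_j$ share one sign and have size at least $D/2$. There are three cases.

If they are positive and $v_t\ge0$, then $d_{t+L}=v_{t+L}\ge LD/2$.

If they are positive and $v_t<0$, then $p_t>0$ and $v_j<0$ for $t-L-1\le j\le t$. Going backward, $p_{j+1}>0$ implies $p_j=p_{j+1}-v_j>0$. Hence $d_{t-L-1}=v_{t-L-1}\le-LD/2$.

If they are negative, then $v_{t-L-1}\ge LD/4$ or $v_{t-1}\le-LD/4$. In the first event $d_{t-L-1}=v_{t-L-1}$. In the second, $v_t<0$, so $p_t>0$ and $d_{t-1}=v_{t-1}$.

Thus every active $t$ satisfies $D^2\le4\kappa_t^2+16L^{-2}(d_{t-L-1}^2+d_{t-1}^2+d_{t+L}^2)$. Sum over $t$ and use $\sum_t\kappa_t^2\le4L^2\sum_t(\nabla^2v_t)^2$.
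\end{proof}

To apply the lemma, let $h_{t,a}=|\nabla v_{t,a}|$ if $p_{t,a}+p_{t+1,a}>0$, and let $h_{t,a}=0$ otherwise. For $t\ge3$, the product rule gives
\[
\nabla^2\ip{u_t}{x_t}=\ip{\nabla^2u_t}{x_t}+2\ip{\nabla u_{t-1}}{\nabla x_t}+\ip{u_{t-2}}{\nabla^2x_t}.
\]
With~\eqref{eq:small}, this shows $\norm{\nabla^2v_t}\le C\norm{\nabla^2u_t}_\infty+CU\sum_{j=1}^3\delta_{t-j}$. Given an interval $\cT\subseteq[1,T]$, replace $v$ by zero outside $\cT$, which creates a bounded number of boundary terms of size $CU$. Applying Lemma~\ref{lem:interp} to each coordinate gives, for every integer $L\ge1$,
\begin{equation}
\norm h_\cT\le\frac7L\norm d_\cT+CL\bigl(R_T+U\norm\delta_\cT\bigr).
\label{eq:interp}
\end{equation}

\begin{theorem}[Regret bounded by second differences]
\label{thm:regret}
If $\lambda_k\le\lambda\le1$, then for every utility sequence and every $T$,
\[
\Reg(T)+\tfrac12\rho_{T+1}\le CR_T.
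\]
\end{theorem}

\begin{proof}
If $p_{t,a}>0$, Lemma~\ref{lem:step}(c) gives $g_{t,a}=\nabla v_{t,a}+(1-\lambda)d_{t-1,a}+\theta_t$. If $p_{t,a}=0$, then $q_{t,a}=0$ and $v_{t-1,a}\le0$, so $\phi_{t,a}=\pos{v_{t,a}}^2\le h_{t,a}^2$. In both cases
\[
\sqrt{\phi_{t,a}}\le h_{t,a}+(1-\lambda)|d_{t-1,a}|+\theta_t.
\]
For $\cT=[\tau,T]$, let $G=(\rho_{T+1}^2-\rho_\tau^2)^{1/2}$. Apply the triangle inequality, \eqref{eq:small}, and~\eqref{eq:interp} with $L=\lceil168k^{1/4}\rceil$. For some $C_1$ polynomial in $k$, we get
\[
G\le\Bigl(\frac1{4k^{1/4}}+\frac1{24k^{1/4}}\Bigr)\norm d_\cT+C_1\bigl(R_T+U\norm\delta_\cT\bigr).
\]
If $\rho_T<24k^{1/4}C_1U$, then $\Reg(T)\le\rho_{T+1}\le CU$ and we are done. Otherwise let $\tau$ be the first round at which this threshold is reached. Then $\rho_\tau\le CU$ and $C_1U\norm\delta_\cT\le\norm d_\cT/(24k^{1/4})$. Lemma~\ref{lem:step}(b) gives $\norm d_\cT\le\norm e_\cT+G$. Hence
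\[
G\le\frac{\norm e_\cT+G}{3k^{1/4}}+C_1R_T,\qquad\text{so}\qquad G\le\frac{\norm e_\cT}{2k^{1/4}}+CR_T.
\]
Write $\rho=\rho_{T+1}$ and $\alpha=\norm e_\cT/(\sqrt2k^{1/4})$. We have shown $\rho\le\rho_\tau+G\le\alpha/\sqrt2+CR_T$. By Lemma~\ref{lem:step}(a), $\sum_{t\le T}\sigma_t\ge\alpha^2/\rho$. Now~\eqref{eq:walk} yields
\[
\Reg(T)\le\rho-\frac{\alpha^2}\rho\le2\rho-2\alpha\le(2-2\sqrt2)\rho+CR_T.\qedhere
\]
\end{proof}

We turn to the smoothness of play. The next lemma is the source of everything we gain from taking $\lambda<1$.

\begin{lemma}[Movement forces norm growth]
\label{lem:log}
If $0\le\lambda\le\lambda_k$, then $\norm d_{[1,T]}\le C\rho_{T+1}$. If also $\rho_\tau>0$, then $\norm\delta_{[\tau,T]}^2\le C(1+\log(\rho_{T+1}/\rho_\tau))$.
\end{lemma}

\begin{proof}
Let $o_t=\osc(d_t)$. By Lemma~\ref{lem:step}(d),
\begin{equation}
o_t\le\lambda o_{t-1}+2\norm{b_t},\qquad\norm{d_t}\le\sqrt k\,o_{t-1}+\norm{b_t}.
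\label{eq:osc}
\end{equation}
Thus $(1-\lambda)\norm o_{[1,T]}\le2\norm b_{[1,T]}\le2\rho_{T+1}$, which proves the first claim. For the second, $\bar o_t=o_t/\rho_{t+1}\le4$ satisfies $\bar o_t\le\lambda\bar o_{t-1}+2\psi_t$ and $\delta_t\le\sqrt k\,\bar o_{t-1}+\psi_t$. Conclude in the same way, using $\norm\psi_{[\tau,T]}^2\le2\log(\rho_{T+1}/\rho_\tau)$.
\end{proof}

Define the \emph{roughness} of play by
\[
\omega_t:=\norm{\nabla^2x_t}_1+\norm{\nabla x_t}_1^2+\norm{\nabla e_t}/\rho_t\le12.
\]
The last term is needed only for alternating updates.

\begin{lemma}[Roughness in terms of steps]
\label{lem:rough}
For every $\lambda\in[0,1]$ and $t\ge1$,
\[
\rho_t\omega_t\le C\sum_{j=0}^2\bigl(\norm{\nabla d_{t-j}}+\theta_{t-j}\bigr)+C\bigl(\norm{d_{t-1}}+\norm{d_{t-2}}\bigr)\sum_{j=1}^3\delta_{t-j}.
\]
\end{lemma}

\begin{proof}
Write $e_t=\lambda d_{t-1}+\xi_t$, so that $\xi_{t,a}=\max\{-\theta_t,-p_{t,a}-\lambda d_{t-1,a}\}$. If $\xi_{t,a}>0$, then $d_{t-1,a}<0$, and $d_{t,a}\ge-p_{t,a}$ gives $\xi_{t,a}\le\nabla d_{t,a}$. Hence $|\xi_{t,a}|\le\theta_t+|\nabla d_{t,a}|$. Since $\nabla^2p_t=\nabla d_{t-1}$, the first sum in the statement bounds both $\norm{\nabla e_t}$ and $\norm{\nabla^2q_t}_1$. It remains to use
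\[
S_t\nabla^2x_t=\nabla^2q_t-(\nabla^2S_t)x_{t-2}-2(\nabla S_t)\nabla x_{t-1},\qquad
\rho_t\norm{\nabla x_t}_1^2\le2\norm{\nabla q_t}_1\norm{\nabla x_t}_1,
\]
together with~\eqref{eq:small} and the bound on $\nabla q_t$ that precedes it.
\end{proof}

\begin{theorem}[Smoothness of play]
\label{thm:smooth}
If $0\le\lambda\le\lambda_k$, then for every utility sequence and every $T$,
\[
\sum_{t=1}^T\omega_t^2\le C\log(e+R_T/\beta).
\]
\end{theorem}

\begin{proof}
Write $R=R_T$. Let $\tau\le T$ be the first round with $\rho_\tau\ge R$, or let $\tau=T+1$ if there is none. In either case $\rho_\tau\le CR$. By~\eqref{eq:small} and Lemma~\ref{lem:step}(d), we always have $\omega_t\le C\sum_{j=1}^3\delta_{t-j}$. At most one round with $\rho_t=0$ has $\delta_t\ne0$. Lemma~\ref{lem:log} therefore bounds the contribution of the rounds before $\tau$ by $C\log(e+R/\beta)$. We show that all later rounds together contribute at most $C$.

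The first step is to bound the corners of the walk. The clipping term $n_t=d_t-v_t\ge0$ vanishes on the support of $p_{t+1}$, so
\[
\ip{d_t}{\nabla n_t}=-\ip{p_t}{n_t}-\ip{p_{t+1}}{n_{t-1}}\le0.
\]
A coordinate with $d_{t,a}\ne0$ is active. Consequently,
\begin{equation}
\norm{\nabla d_t}^2+\norm{d_t}^2-\norm{d_{t-1}}^2=2\ip{d_t}{\nabla d_t}\le2\ip{d_t}{\nabla v_t}\le2\norm{d_t}\norm{h_t}.
\label{eq:energy}
\end{equation}

Now fix $t\in[\tau,T]$, and let $\cT=[\tau,t]$ and $y=\rho_t/R\ge1$. Lemma~\ref{lem:log} gives $\norm d_\cT\le CRy$ and $\norm\delta_\cT\le Cy^{1/2}$. Taking $L=\lceil y^{1/4}\rceil$ in~\eqref{eq:interp} gives $\norm h_\cT\le CRy^{3/4}$. Summing~\eqref{eq:energy} then gives $\norm{\nabla d}_\cT^2\le CR^2y^{7/4}$. By Lemma~\ref{lem:rough}, \eqref{eq:crude}, and~\eqref{eq:small},
\[
\sum_{j\in\cT}\rho_j^2\omega_j^2\le C\bigl(\norm{\nabla d}_\cT^2+U^2\norm\delta_\cT^2+U^2\bigr)\le CR^2y^{7/4}.
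\]
For each integer $\ell\ge0$, apply this to the last round $t\le T$ with $2^\ell R\le\rho_t<2^{\ell+1}R$. The rounds whose norm lies in that range contribute at most $C2^{-\ell/4}$ to $\sum_t\omega_t^2$, and these bounds are summable.
\end{proof}

\section{Multiplayer Analysis}
We now combine the two single-learner theorems. In a game, assume $\rho_{i,1}\le M$ for all $i$, and let $\beta$ be the smallest of the learners' first positive norms. Set
\[
\Lambda:=\log(e+MN^2/\beta).
\]
Under unit-norm initialization, $\beta=1$. Under zero initialization, $\beta$ is a positive constant determined by the game and the prediction weights.

\begin{theorem}[Constant regret in every smooth game]
\label{thm:main}
Consider simultaneous IR-PRM+ in a smooth game with bound $M$, where each learner $j$ uses any prediction weight in $[0,\lambda_{k_j}]$. Every learner $i$ that uses the weight $\lambda_{k_i}$ satisfies
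\[
\Reg_i(T)+\tfrac12\rho_{i,T+1}\le B:=CMN^2\sqrt\Lambda\qquad\text{for all }T.
\]
\end{theorem}

\begin{proof}
Let $f$ satisfy~\eqref{eq:smooth}. Taylor expansion at $x_{t-1}$ and the Cauchy--Schwarz inequality give
\begin{equation}
|\nabla^2f(x_t)|\le M\norm{\nabla^2x_t}_1+\frac M2\bigl(\norm{\nabla x_t}_1^2+\norm{\nabla x_{t-1}}_1^2\bigr)\le MN\sum_{j=1}^N(\omega_{j,t}+\omega_{j,t-1}),
\label{eq:taylor}
\end{equation}
where the differences are taken in $t$. Fix $T$ and let $Z=\max_j\norm{\omega_j}_{[1,T]}$. Then $R_{j,T}\le M(1+2N^2Z)$ for every $j$. Theorem~\ref{thm:smooth} gives
\[
Z^2\le C\log\bigl(e+M(1+2N^2Z)/\beta\bigr)\le C(\Lambda+2Z).
\]
Hence $Z\le C\sqrt\Lambda$ and $R_{i,T}\le CMN^2\sqrt\Lambda$. Apply Theorem~\ref{thm:regret} to learner $i$.
\end{proof}

The learners need to know neither $N$ nor $M$. They also need no safeguard against adversaries, since~\eqref{eq:walk} and Lemma~\ref{lem:step}(b) always give $\Reg(T)\le CU\sqrt T$.

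The norm term in Theorem~\ref{thm:main} carries information about the current strategies. Let $\Gamma_{i,t}=\max_aw_{i,t,a}$ be learner $i$'s best-response residual in round $t$.

\begin{corollary}[Best response or negative regret]
In the same setting, every learner $i$ with weight $\lambda_{k_i}$ satisfies
\[
\Reg_i(T)\le B-C^{-1}\Bigl(\sum_{t=1}^T\Gamma_{i,t}^2\Bigr)^{1/2}.
\]
Thus either $\sum_t\Gamma_{i,t}^2<\infty$ or $\Reg_i(T)\to-\infty$.
\end{corollary}

\begin{proof}
Since $\sigma_t\ge0$, we have $\pos{w_t}\le\pos{v_t}=\pos{d_t}$. So $0\le\Gamma_{i,t}\le\norm{d_{i,t}}$, and Lemma~\ref{lem:log} applies.
\end{proof}

The weighted Minty condition makes a positive combination of the regrets nonnegative. If all learners use the weight~\eqref{eq:lambda}, that condition excludes the second alternative, and we recover the square-summable residuals and the $\mathcal O_T(T^{-1/2})$ best-iterate rate that~\cite{sk} proves for $\lambda=1$. A related dichotomy for optimistic mirror descent in bimatrix games appears in~\cite{strongcce}.

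\section{Simultaneous IR-PCFR+ in General-Sum Extensive-Form Games}
Consider a finite perfect-recall game with any number of players, chance moves, and payoffs in $[-M,M]$. Let $\mathcal I_P$ be the information sets of player $P$, let $N=\sum_P|\mathcal I_P|$, and let $k_I$ be the number of actions at $I$. Write $V_P(x)$ for the expected payoff of $P$ under a behavioral profile $x$. For $I\in\mathcal I_P$, let $\pi_I(x_P)\in[0,1]$ be the product of $P$'s own action probabilities on the way to $I$.

To define the counterfactual utility $F_I(x)[a]$, let $P$ play to reach $I$ and choose $a$ there, with all other choices made according to $x$. Then $F_I(x)[a]$ is the expectation of $P$'s payoff times the indicator that $I$ is reached. It lies in $[-M,M]$. It is affine in each local strategy, because no path meets an information set twice. The maps $F_I$ therefore form a smooth game with bound $M$. IR-PCFR+ runs one IR-PRM+ learner on each of them.

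The following standard identity concerns one player's decision problem, so it holds for any number of players.

\begin{fact}[CFR decomposition~\cite{zinkevich}; see also {\cite[Appendix C.1]{sk}}]
\label{fact:cfr}
For every profile $x$ and every behavioral strategy $\hat x_P$,
\[
V_P(\hat x_P,x_{-P})-V_P(x)=\sum_{I\in\mathcal I_P}\pi_I(\hat x_P)\ip{F_I(x)}{\hat x_I-x_I}.
\]
\end{fact}

Let $\Reg_P(T)=\max_{\hat x_P}\sum_{t\le T}[V_P(\hat x_P,x_{-P,t})-V_P(x_t)]$ be the sequence-form external regret.

\begin{theorem}[Constant regret for simultaneous IR-PCFR+]
\label{thm:cfr}
Run simultaneous IR-PCFR+ in any finite perfect-recall game, with a weight in $[0,\lambda_{k_I}]$ at each information set $I$. If player $P$ uses $\lambda_{k_I}$ at all of its own information sets, then
\[
\Reg_P(T)\le CM|\mathcal I_P|N^2\sqrt\Lambda\qquad\text{for all }T.
\]
If all players do so, the uniform mixture of the first $T$ profiles is a normal-form CCE up to error $CMN^3\sqrt\Lambda/T$. In a two-player zero-sum game, the same quantity bounds the duality gap of the average realization plans.
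\end{theorem}

\begin{proof}
Summing Fact~\ref{fact:cfr} over rounds gives $\Reg_P(T)\le\sum_{I\in\mathcal I_P}\pos{\Reg_I(T)}$. Theorem~\ref{thm:main} bounds each term by $B$. The CCE error is at most $\max_P\pos{\Reg_P(T)}/T$, and the zero-sum duality gap is the sum of the two regrets divided by $T$.
\end{proof}

No assumption is made about which information sets an equilibrium reaches. Taking weight zero outside $\mathcal I_P$ covers opponents who run CFR with RM+.

\section{Alternating Updates}
Consider two players $X$ and $Y$, with the schedule of~\cite{sk}. We index strategies by each learner's own rounds. In round $t$, the learners of $Y$ observe their counterfactual utilities at $(x_t,y_t)$ and produce $y_{t+1}$. The learners of $X$ then observe theirs at $(x_t,y_{t+1})$ and produce $x_{t+1}$. Both players' regrets are measured along the profiles $(x_t,y_{t+1})$.

\begin{theorem}[Constant regret for alternating IR-PCFR+]
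\label{thm:alt}
In any finite two-player general-sum perfect-recall game, alternating IR-PCFR+ with weights $\lambda_{k_I}$ gives both players sequence-form external regret at most $CMN^3\Lambda$ for all $T$.
\end{theorem}

\paragraph{Proof idea.}
Shifting some sequences by one round does not affect the proof of Theorem~\ref{thm:main}. What remains is to show that replacing $y_t$ by $y_{t+1}$ costs player $Y$ only a bounded amount in total. At each information set, a loss in one round is offset by gains in the neighboring rounds, unless the prediction displacement drops sharply just as the reach probability rises sharply. Each of these two events is controlled by a square-summable sequence, so the remaining losses are summable. The details are in Appendix~\ref{app:alt}.

\section{Unscaled Previous-Utility Prediction}
Theorem~\ref{thm:regret} holds at $\lambda=1$, but Theorem~\ref{thm:smooth} does not. The next two theorems determine the resulting regret exponent.

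\begin{theorem}[Upper bound for unscaled prediction]
\label{thm:upper}
In every smooth game, simultaneous IR-PRM+ with $\lambda=1$ gives every learner regret $\mathcal O_T(T^{1/8}\log^{3/8}T)$. The same bound holds for simultaneous IR-PCFR+ in every finite perfect-recall game.
\end{theorem}

\begin{theorem}[Lower bound for unscaled prediction]
\label{thm:lower}
There are a finite normal-form game, with $20$ players and at most six actions each, and a constant $c>0$ with the following property. Under simultaneous IR-PRM+ with $\lambda=1$, from either unit-norm or zero initialization,
\[
\max_i\Reg_i(T)\ge cT^{1/8}\qquad\text{for all sufficiently large }T.
\]
\end{theorem}

\paragraph{Proof idea.}
A learner that cycles with $\lambda=1$ has norm of order $n^{1/3}$ in its $n$th cycle, so it completes about $T^{3/4}$ cycles by round $T$. Each cycle has a corner of size $n^{-1/3}$. The squared corners sum to about $T^{1/4}$, and Theorem~\ref{thm:regret} takes the square root. Appendix~\ref{app:upper} shows that no bounded utility sequence produces rougher play, up to logarithms. For the lower bound, we build a cycling learner with a linear invariant that vanishes exactly for a long stretch and then breaks at a corner. Other learners are drawn slowly toward an action that is penalized as soon as the invariant breaks. They pay for every corner and gain almost nothing in between. The construction is in Appendix~\ref{app:lower}.

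\section{Conclusion and Future Work}
Without a Minty condition, previous-utility prediction gives IR-PRM+ the regret exponent $1/8$. Shrinking the prediction slightly restores constant regret in every smooth game, and hence for CFR with any number of players. We have not optimized the dependence on $N$ and $k$, and we have not tested the scaled prediction experimentally. For unscaled prediction, a factor $\log^{3/8}T$ separates our bounds, and the exponent for two-player games remains open. Extending the analysis to sampled feedback, as used by the largest multiplayer solvers, is a further direction.

\appendix
\numberwithin{equation}{section}

\section{Proof for Alternating IR-PCFR+}
\label{app:alt}
\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Apply~\eqref{eq:taylor} to the two profile sequences $(x_t,y_t)$ and $(x_t,y_{t+1})$. Since $\omega_{j,T+1}\le12$, we get $R_{j,T}\le M(1+2N^2(Z+12))$. The proof of Theorem~\ref{thm:main} then shows, for all $T$, that $Z\le C\sqrt\Lambda$ and that each local regret is at most $CMN^2\sqrt\Lambda$. By Fact~\ref{fact:cfr}, this bounds the regret of $X$, and it bounds the regret of $Y$ along $(x_t,y_t)$.

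By Fact~\ref{fact:cfr} and Lemma~\ref{lem:step}(c),
\[
V_Y(x_t,y_{t+1})-V_Y(x_t,y_t)=\sum_{I\in\mathcal I_Y}\pi_I(y_{t+1})(\mu_{I,t+1}-\sigma_{I,t}).
\]
Fix $I$, drop its subscript, and write $\pi_t=\pi_I(y_t)$. It suffices to prove
\begin{equation}
\sum_{t=1}^T\pi_{t+1}(\mu_{t+1}-\sigma_t)\ge-CMN^2\Lambda.
\label{eq:shift}
\end{equation}
We always have $\mu_t\ge0$. While $\rho_t<80kM$, we have $\sigma_t\le CM\delta_{t-1}^2$. By Lemma~\ref{lem:log}, these rounds contribute at least $-CM\Lambda$. If $\tau\le T$ is the first round with $\rho_\tau\ge80kM$, it remains to treat $t\ge\tau$.

We claim that $\mu_t\ge2.8\sigma_t$ for these rounds. Since $e_t=\max\{\lambda d_{t-1}-\theta_t\1,-p_t\}$, we have $\norm{e_t}^2\le\ip{\lambda d_{t-1}-\theta_t\1}{e_t}$. With $\theta_t\le\lambda\mu_t$ and~\eqref{eq:crude}, this gives $\ip{d_{t-1}}{e_t}\ge\norm{e_t}^2-2kM\mu_t$. Monotonicity of the norm gives $\ip{d_{t-1}}{p_t}\ge\frac12\norm{d_{t-1}}^2\ge\ip{d_{t-1}}{e_t}-\frac12\norm{e_t}^2$. Hence
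\[
S_t\mu_t=\ip{d_{t-1}}{p_t+e_t}\ge\tfrac32\norm{e_t}^2-4kM\mu_t=3S_t\sigma_t-4kM\mu_t,
\]
and the claim follows from $S_t\ge80kM$. Therefore
\[
\sum_{t=\tau}^T\pi_{t+1}(\mu_{t+1}-\sigma_t)\ge\sum_{t=\tau}^T\bigl(1.4\,\pi_{t+1}\sigma_{t+1}+1.4\,\pi_t\sigma_t-\pi_{t+1}\sigma_t\bigr)-CM.
\]
A term on the right can be negative only if $\sigma_t>1.4\sigma_{t+1}$ and $\pi_{t+1}>1.4\pi_t$. Consider such a round.

By~\eqref{eq:crude}, $S_{t+1}\le S_t+8kM\le1.1S_t$. The first condition then gives $\norm{e_{t+1}}\le0.9\norm{e_t}$. Thus $\norm{e_t}\le10\norm{\nabla e_{t+1}}$, and $\sigma_t\le CM\omega_{t+1}$.

For the second condition, put $\kappa_t=\sum_{j=t-1}^{t+1}|\nabla^2\pi_j|$. Since $\pi_t<2.5\nabla\pi_{t+1}$,
\[
0\le\pi_{t-3}\le\pi_t-3\nabla\pi_{t+1}+3\kappa_t\le-\tfrac12\nabla\pi_{t+1}+3\kappa_t.
\]
Thus $\pi_{t+1}\le3.5\nabla\pi_{t+1}\le21\kappa_t$.

The negative terms therefore have total size at most $CM\sum_t\omega_{t+1}\kappa_t$. The map $\pi_I$ satisfies~\eqref{eq:smooth} with bound one, so~\eqref{eq:taylor} gives $\norm\kappa_{[1,T]}\le CN^2\sqrt\Lambda$. The Cauchy--Schwarz inequality now proves~\eqref{eq:shift}.
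\end{proof}

\section{Proof of the Upper Bound for Unscaled Prediction}
\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:taylor}, Theorem~\ref{thm:regret}, and Fact~\ref{fact:cfr}, it suffices to show that a learner with $\lambda=1$ satisfies
\begin{equation}
\sum_{t=1}^T\omega_t^2=\mathcal O_T(T^{1/4}\log^{3/4}T)
\label{eq:rough-one}
\end{equation}
on every bounded utility sequence. Here constants may depend on $k$, $U$, and $\beta$. In particular, $\rho_{t+1}\le C\rho_t$ whenever $\rho_t>0$, and $\sum_{t\le T}\psi_t^2=\mathcal O_T(\log T)$.

We first bound $\sum_t\delta_t^4$. For a nonnegative sequence $f$, let $f_t^*=\sup_{L\ge1}L^{-1}\sum_{j=0}^{L-1}f_{t-j}$. The Hardy--Littlewood maximal inequality~\cite{hl} states that $f\mapsto f^*$ is bounded on $\ell_p$ for every $p>1$.

Let $\nu_t=\max_ad_{t,a}$. This is nonnegative because $\ip{v_t}{x_t}=\sigma_t\ge0$. Lemma~\ref{lem:step}(c) gives
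\begin{equation}
d_t=\max\{d_{t-1}-\theta_t\1,-p_t\}+b_t,\qquad0\le\theta_t\le\mu_t\le\nu_{t-1}.
\label{eq:inertia}
\end{equation}
It follows that $\nu_t\le\nu_{t-1}-\theta_t+\norm{b_t}$ and, for every $a$,
\[
\pos{d_{t,a}}\le\pos{d_{t-1,a}}+\norm{b_t},\qquad
\nu_t-d_{t,a}\le\nu_{t-1}-d_{t-1,a}+2\norm{b_t}.
\]
Over the $L$ rounds ending at $t$, we have $\sum_j\norm{b_j}\le L\psi_t^*\rho_{t+1}$ and $|\sum_jd_{j,a}|\le\rho_{t+1}$. Put $\bar\nu_t=\nu_t/\rho_{t+1}$. If $\bar\nu_t>L\psi_t^*$, the first recursion shows that a maximizing coordinate has $d_{j,a}\ge\rho_{t+1}(\bar\nu_t-L\psi_t^*)$ throughout these rounds. This proves the first inequality below. Iterating the second recursion and averaging over the same rounds proves the second:
\[
\bar\nu_t\le L\psi_t^*+\frac1L,\qquad
\frac{\nu_t-d_{t,a}}{\rho_{t+1}}\le\bar\nu_t^*+2L\psi_t^*+\frac1L.
\]
Take $L=\lceil(\psi_t^*)^{-1/2}\rceil$, or let $L\to\infty$ if $\psi_t^*=0$. We obtain $\bar\nu_t\le3\sqrt{\psi_t^*}$, and then $\delta_t\le C(\sqrt{\psi^*})^*_t$. The maximal inequality on $\ell_4$ and then on $\ell_2$ gives
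\begin{equation}
\sum_{t\le T}\delta_t^4\le C\sum_{t\le T}\psi_t^2=\mathcal O_T(\log T).
\label{eq:four}
\end{equation}

Next, $S_t\mu_t=\frac12\norm{d_{t-1}}^2+\frac12(\rho_t^2-\rho_{t-1}^2)+\ip{d_{t-1}}{e_t}$, so $\theta_t/\rho_t\le C(\delta_{t-1}^2+\psi_{t-1})$. Hence $f_t:=\psi_t+\theta_t/\rho_t$ has $\sum_{t\le T}f_t^2=\mathcal O_T(\log T)$.

By~\eqref{eq:inertia}, $\nabla d_{t,a}=b_{t,a}-\theta_t+n$ with $0\le n\le2\norm{d_{t-1}}$. If $n>0$, then $d_{t,a}=b_{t,a}-p_{t,a}\le b_{t,a}$. Therefore
\[
\ip{d_t}{\nabla d_t}\le C(\norm{d_t}+\norm{d_{t-1}})(\norm{b_t}+\theta_t).
\]
Use the identity in~\eqref{eq:energy} and divide by $\rho_{t+1}^2$:
\[
\frac{\norm{\nabla d_t}^2}{\rho_{t+1}^2}+\delta_t^2-\delta_{t-1}^2\le C(\delta_t+\delta_{t-1})f_t.
\]
By H\"older's inequality and~\eqref{eq:four}, the right side sums to $\mathcal O_T(T^{1/4}\log^{3/4}T)$. Substituting these estimates into Lemma~\ref{lem:rough} proves~\eqref{eq:rough-one}.
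\end{proof}

\section{Proof of the Lower Bound for Unscaled Prediction}
\label{app:lower}
Throughout this appendix $\lambda=1$, and $\asymp$ denotes equality up to positive constant factors.

\subsection{The game}
We describe five learners whose utilities are polynomials of degree at most three in the profile, possibly including their own strategies. To obtain a finite game, take four copies of each learner. In the payoff of copy $c$, replace the $j$th factor of each monomial by the indicator that copy $c+j\pmod4$ of the relevant learner plays the relevant action. By induction, all copies of a learner follow its original trajectory. This gives $20$ players.

\begin{itemize}
\item The \emph{starter} has utility $(0,-4)$. Its probability $\chi$ of the second action is $1/2$ in round one and zero afterward.
\item The \emph{timer} has utility $(0,-z^3)$, where $z$ is its own probability of the second action.
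\item The \emph{clock} has six actions, in groups $G_0=\{+,\circ,-\}$ and $G_j=\{j\}$ for $j=1,2,3$. Let $y_j$ be the probability of $G_j$, with indices modulo four. An action in $G_j$ has utility
\[
f_j(y)=y_{j-1}-K(y_{j+1}+y_{j+2}),
\]
and the actions $\pm$ receive an additional $\pm\kappa y_1$. The clock's \emph{signal} is $s=\ell(x)$, where $\ell(x)=x_++x_--2x_\circ$.
\item Two \emph{observers} have utilities $(0,\epsilon z-s)$, one with $\epsilon=\epsilon_0$ and one with $\epsilon=\epsilon_0^3$.
\end{itemize}
Finally, add a bonus $H\chi$ to the timer's second action, the clock's action $1$, and each observer's first action. We choose $K$ large, then $\kappa>0$ small, then $H$ large, and then $\epsilon_0>0$ small.

Under either initialization, the bonus makes $p_2$ a multiple of the designated unit vector, with $\rho_2\to\infty$ as $H\to\infty$. By Lemma~\ref{lem:step}(c), $q_2=p_2$, so $e_2=0$ and $\sigma_2=0$. The bonus has no further effect.

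\subsection{The timer}
\begin{lemma}[Timer]
\label{lem:timer}
For $t\ge2$, $z_t\asymp t^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\tilde z_t=p_{t,2}/\norm{p_t}_1$. We show inductively that $z_t>0$ and $\norm{e_t}_\infty\le8z_t^3$, which holds at $t=2$. These conditions give $\tilde z_t=z_t+O(z_t^3/\rho_t)$ and $\sigma_t=O(z_t^6/\rho_t)$, with absolute constants. Since $v_t=(z_t^4,-z_t^3(1-z_t))+\sigma_t\1$ and $\rho_t$ is large, no coordinate is clipped, and
\[
\tilde z_t-\tilde z_{t+1}=\frac{z_t^3\,[z_t\tilde z_t+(1-z_t)(1-\tilde z_t)]+O(\sigma_t)}{\norm{p_{t+1}}_1}\asymp\frac{z_t^3}{\rho_t}.
\]
Lemma~\ref{lem:step}(d) gives $\norm{e_{t+1}}_\infty\le z_t^3$. So $z_{t+1}=z_t+O(z_t^3/\rho_t)\ge z_t/2$, which completes the induction. Moreover, $\norm{g_{t+1}}=O(|z_{t+1}-z_t|)=O(\tilde z_t-\tilde z_{t+1})$ is summable, so $\rho_t$ is bounded. Hence $\tilde z_{t+1}^{-2}-\tilde z_t^{-2}\asymp1$.
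\end{proof}

\subsection{The clock}
\begin{lemma}[Clock]
\label{lem:clock}
The signal satisfies $s_t\ge0$ for all $t$. There are rounds $1=t_0<t_1<\cdots$ with $t_n-t_{n-1}\asymp n^{1/3}$, and constants $c,C>0$, such that for all $n\ge1$,
\[
s_t=0\ \text{ for }\ t_n-cn^{1/3}\le t\le t_n-3,\qquad s_{t_n-2}\le Cn^{-2/3},\qquad s_{t_n}\ge cn^{-1/3}.
\]
\end{lemma}

\begin{proof}
Let $\tilde y_t$ be the vector of group masses of $p_t/\norm{p_t}_1$, and let $W_j(y)=f_j(y)-\sum_iy_if_i(y)$. For $t\ge2$ we have $\norm{e_t}=O(K)$ and $\sigma_t=O(K^2/\rho_t)$. Thus
\[
|v_{t,a}-W_j(\tilde y_t)|\le\zeta\qquad(a\in G_j),
\]
where $\zeta$ can be made as small as we like, given $K$, through the choice of $\kappa$ and $H$. For $t\ge3$ we have $\norm{g_t}=O_K(1/\rho_t)$, and so
\begin{equation}
\rho_{t+1}^2-\rho_t^2=O_K(\rho_t^{-2}).
\label{eq:clock-growth}
\end{equation}
Also $\rho_3\le\rho_2+O(K)$. Over $O_K(\rho)$ rounds, a norm $\rho$ therefore changes by a factor arbitrarily close to one.

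\emph{The cycle.}
A \emph{stage of type $j$} starts when $p_t$ is supported on $G_j\cup G_{j+1}$ with $\tilde y_{t,j+1}\le1/K$. It lasts until $p_t$ vanishes on $G_j$. Round two starts a stage of type $1$. Let $\rho$ be the norm at the start of a stage, and write $(\ma,\mb,\mc)$ for the masses of $G_j,G_{j+1},G_{j+2}$. When $G_{j+3}$ has mass zero and $\mc\le1/K$, direct calculation gives
\begin{align*}
W_j&=-K\mb^2-\mb(1-\mb)-K\mc(1-2\ma),&W_{j+1}&=W_j+\ma+K\mb,\\
W_{j+2}&=\mb^2-K\ma^2+K\mc(\ma+\mb),&W_{j+3}&\le4-3K/4.
\end{align*}

The \emph{early part} of the stage lasts until $\ma\le2/\sqrt K$ for the first time. During it, $\mc=0$ implies $W_{j+2}\le-3$, so $G_{j+2}$ and $G_{j+3}$ stay at zero. Also $W_{j+1}=\ma^2+K\ma\mb\ge\ma$, so each coordinate in $G_{j+1}$ gains at least $1/\sqrt K$ per round. The early part therefore lasts at most $2\sqrt K\rho$ rounds.

The \emph{late part} begins with $\mc=0$ and $1/\sqrt K\le\ma\le2/\sqrt K$, so each coordinate in $G_j$ is at most $5\rho/\sqrt K$. Consider the next $30\rho K^{-3/2}$ rounds. Coordinates move by $O(K)$ per round, so the masses change by $O(K^{-1/2})$ in total. For large $K$, we keep $\ma\le1/4$ and $\mb\ge1/2$. While $\mc\le1/K$, the group $G_{j+3}$ stays at zero, $W_j\le-K/4$, and $W_{j+2}\le2$. Hence $\mc\le270K^{-3/2}<1/K$ throughout. Each coordinate in $G_j$ loses at least $K/5$ per round until it reaches zero. The stage thus ends within these rounds, and a stage of type $j+1$ begins. Each stage lasts $\Theta_K(\rho)$ rounds.

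\emph{The norm.}
Call four consecutive stages of types $1,2,3,0$ a cycle. By~\eqref{eq:clock-growth}, $\rho^2$ grows by $O_K(1/\rho)$ per cycle. Conversely, $\osc(d_t)\le3$ in the first round of a stage of type $1$, while $\osc(d_t)\ge K/5$ in its first late round. The recursion~\eqref{eq:osc} holds for $\lambda=1$ as well, so $\sum_t\norm{b_t}\ge1$ over the stage. By Cauchy--Schwarz and Lemma~\ref{lem:step}(b), $\rho^2$ grows by $\Omega_K(1/\rho)$. Hence $\rho^3$ grows by $\Theta_K(1)$ per cycle. Both the norm and the length of cycle $n$ are therefore $\asymp n^{1/3}$.

\emph{The signal.}
Since $\ell(u_t)=\ell(\1)=0$, we have $\ell(r_t)=\ell(p_t+v_t)=\ell(p_t)$. The positive part is convex and nondecreasing, so it preserves the condition $\ell\ge0$. Thus $\ell(p_t)\ge0$ and $s_t\ge0$. The coordinates $+,\circ,-$ of $p_t$ and of $r_t$ are always in nonincreasing order.

Fix cycle $n$. The group $G_0$ is zero during the stage of type $1$. During the stage of type $2$ and the early part of the stage of type $3$, action $1$ is absent from $p_t$, and hence from $x_t$. The three coordinates in $G_0$ therefore remain equal. During the late part that follows, their sum is at least $\rho/2$, and they separate by at most $2\kappa$ per round. So they remain above $\rho/10$. The stage of type $0$ thus starts with $\ell(p_t)=0$ and $p_{t,-}\ge\rho/10$.

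Let $t_n$ be the next round with $p_{t_n,-}=0$. Then $\ell(p_t)=0$ from the start of this stage through round $t_n-1$. Below, $c_1,c_2,c_3>0$ depend only on $K$. Round $t_n$ comes at least $2c_1\rho$ rounds after the stage starts. After the first $c_1\rho$ rounds, $\mb\ge c_2$ for the rest of the stage, by the bounds for its early and late parts. For small $\zeta$, the formula for $W_0$ then gives $v_{t,-}\le-c_3$.

In those rounds, until $-$ is clipped, $p_{t,\circ}-p_{t,-}$ grows by at least $\kappa c_2/2$ per round. So $p_{t_n-1,\circ}=\Omega_K(\kappa\rho)$. For large $H$, both $p_{t,\circ}$ and $r_{t,\circ}$ are therefore positive for $t_n-2\le t\le t_n$. These rounds belong to the stage and satisfy
\[
\ell(q_t)=\ell(p_t)+\pos{-r_{t,-}}.
\]
Finally, $r_{t,-}=p_{t,-}+v_{t,-}+O_K(1/\rho)$. For $t_n-c_1\rho\le t\le t_n-3$, we have $p_{t,-}+v_{t,-}\ge p_{t_n-2,-}\ge c_3$, so $r_{t,-}>0$ and $s_t=0$. At $t=t_n-2$, we have $r_{t,-}\ge-O_K(1/\rho)$, so $s_t=O_K(\rho^{-2})$. At $t=t_n$, we have $r_{t,-}\le-c_3/2$, so $s_t=\Omega_K(1/\rho)$.
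\end{proof}

\subsection{The observers}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The observers do not affect the timer or the clock. Fix an observer with parameter $\epsilon$. Constants $c,C>0$ below do not depend on $\epsilon$ or $n$. Call $(t_{n-1},t_n]$ \emph{block $n$}. On this block $t\asymp n^{4/3}$, so $z_t\asymp n^{-2/3}$ by Lemma~\ref{lem:timer}.

For $t\ge2$ we have $\rho_t\ge1$, and Lemma~\ref{lem:step}(c) gives $|e_{t,2}|\le p_{t,2}$. As long as $p_{t,2}\le1/10$, the equality $\norm{q_t}=\norm{p_t}$ gives $|e_{t,1}|\le|e_{t,2}|$. Hence
\begin{equation}
x_{t,2}\le2p_{t,2},\qquad\rho_t\sigma_t\le e_{t,2}^2,\qquad v_{t,2}=(1-x_{t,2})(\epsilon z_t-s_t)+\sigma_t.
\label{eq:observer}
\end{equation}
Also $v_{t,1}\ge-\epsilon x_{t,2}$, so the first coordinate is never clipped.

Suppose block $n$ starts with $p_{t,2}=0$, as block one does. This coordinate gains at most $C\epsilon n^{-2/3}+p_{t,2}^2$ per round. For small $\epsilon$, it stays below $C\epsilon n^{-1/3}$ throughout the block, and the signal $s_{t_n}\ge cn^{-1/3}$ resets it to zero. By induction, these statements hold in every block. In particular, the sums of $|d_{t,2}|$ and of $\sigma_t$ over block $n$ are at most $C\epsilon n^{-1/3}$.

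\emph{The negative term is small.}
If $p_{t,2}=0$, then $e_{t,2}=0$. Otherwise $d_{t-1,2}=v_{t-1,2}$, and Lemma~\ref{lem:step}(d) gives
\[
|e_{t,2}|\le|u_{t-1,2}|\le2(|d_{t-1,2}|+\sigma_{t-1}).
\]
The sum of $|e_{t,2}|$ over block $n$ is thus at most $C\epsilon n^{-1/3}$. By~\eqref{eq:observer},
\begin{equation}
\sum_{t\in\text{block }n}\rho_t\sigma_t\le C\epsilon^2n^{-2/3}.
\label{eq:gain}
\end{equation}

\emph{The norm grows at the corner.}
Let $n$ be large in terms of $\epsilon$, and put $t=t_n-1$ and $P=p_{t,2}$. The stretch on which the signal vanishes gives $P\asymp\epsilon n^{-1/3}$. Since $u_{t-1,2}=O(n^{-2/3})=o(P)$, we have $q_{t,2}=P+o(P)$. The definition of $\phi$ shows that, in any round $j$,
\[
\phi_{j,2}\ge|g_{j,2}|\min\{|g_{j,2}|,q_{j,2}\}\qquad\text{if }g_{j,2}\le0<q_{j,2}.
\]
Here $g_{j,2}=(1-x_{j,2})\nabla u_{j,2}$ for $j\ge3$. There are two cases.

If $s_t\ge P/4$, then $g_{t,2}=-(1+o(1))s_t$, so $\phi_{t,2}\ge Ps_t/5$.

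If $s_t<P/4$, then $q_{t+1,2}\ge P-s_t-|u_{t,2}|\ge P/3$ and $g_{t+1,2}\le-cn^{-1/3}$. So $\phi_{t+1,2}\ge cPn^{-1/3}$.

By Lemma~\ref{lem:step}(b), $\rho^2$ therefore grows by at least $c\epsilon^2n^{-2/3}$ in every sufficiently late block. It grows by at least $c\epsilon^{3/2}n^{-2/3}$ unless
\begin{equation}
n^{1/3}s_{t_n-1}\in[c\epsilon,\epsilon^{1/2}].
\label{eq:phase}
\end{equation}

\emph{The regret.}
Let $T$ lie in block $n+1$. The first growth bound gives $\rho_t\ge c\epsilon m^{1/6}$ in block $m$, for all large $m$. With~\eqref{eq:gain}, each observer satisfies
\[
\sum_{t\le T}\sigma_t\le C\epsilon n^{1/6}+\mathcal O_T(1).
\]
For small $\epsilon_0$, the intervals in~\eqref{eq:phase} for $\epsilon=\epsilon_0$ and $\epsilon=\epsilon_0^3$ are disjoint. So one observer obtains the larger growth in at least $n/2-\mathcal O_T(1)$ of the first $n$ blocks, and it has $\rho_{T+1}\ge c\epsilon^{3/4}n^{1/6}$. Equality holds in the first coordinate of~\eqref{eq:walk}. This observer therefore has
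\[
\Reg(T)\ge p_{T+1,1}-p_{1,1}-\sum_{t\le T}\sigma_t\ge(c\epsilon^{3/4}-C\epsilon)\,n^{1/6}-\mathcal O_T(1).
\]
The coefficient is positive for small $\epsilon_0$, and $n\asymp T^{3/4}$.
\end{proof}

\end{document}
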